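# A short proof of the robustness of trimmed cluster means on separated data

Claude

*Autonomous unpublished manuscript*

**Abstract** Gallegos and Ritter showed that the cluster means obtained from their constrained Trimmed Determinant Criterion resist gross outliers if the clean data are in general position and have a certain separation property. We give a short, self-contained proof of this theorem. It compares the criterion with the determinant of the pooled SSP matrix and never uses the estimated covariance matrices. For a number of replacements below the breakdown bound, it also yields an explicit distance beyond which they are discarded. One entry of that bound has to be rounded down, as it is in the original proof. We show by an example that the unrounded statement is false.

**AMS subject classifications** Primary 62H30, secondary 62F35

**Key words and phrases** statistical clustering; trimming; HDBT constraints; restricted breakdown point; separation property.

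## 1 Introduction

### 1.1 Background

Trimming alone does not protect the means of a clustering. An algorithm may find it cheaper to merge two genuine groups and to spend the cluster so gained on a few outliers. García-Escudero and Gordaliza [5] observed for trimmed $k$-means that robustness depends on the cluster structure of the data. Gallegos and Ritter [2] made this precise for the homoscedastic normal model by restricting the breakdown point of Donoho and Huber [1] to a class of separated data sets. Ruwet et al. [7] used the same concept for the TCLUST procedure.

In [3, 4], Gallegos and Ritter admit different covariance matrices $V_1,\dots,V_g$, subject to the *HDBT constraints*
$$V_j\succeq cV_\ell\quad\text{for all } j,\ell, \tag{1}$$
where $0<c\le 1$; see also Hathaway [6]. Their main result, [3, Theorem 4.5], determines the restricted breakdown point of the means for the resulting *Trimmed Determinant Criterion*, TDC. Theorem numbers and comments below refer to the report [3]. We have not compared its wording with that of the journal version [4].

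The proof in [3] first confines the estimated covariance matrices to a compact set, by the argument for their own breakdown point. It then follows the clusters as the replacements tend to infinity and makes a second likelihood comparison. A chain of counting and matrix lemmas, two of them imported from [2], links this to the separation property.

### 1.2 Outline

We show that the analysis of the covariance matrices and the passage to the limit can both be omitted. In Sect. 2, we see that, on an exponential scale, the TDC agrees with its homoscedastic version up to a factor between $c^d$ and $1$. In Sect. 3, this gives a single inequality for the pooled determinant of an optimal clustering. The inequality forces each retained replacement to share its cluster with an original point, and it also bounds their distance. The theorem follows at once. The counting needed on the way reduces to the remark that a set has at most one absolute majority.

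Several ingredients are due to Gallegos and Ritter. The comparison with the natural partition and the role of a cluster without original points appear in [2, 3], and the pooled determinant is the central quantity of [2]. Lemma 2.1 combines two estimates made in the proof of [3, Proposition 4.1] and improves their factor $c^{2d}$ to $c^d$. The matrix step of Lemma 3.2 is that of [3, Lemma 4.4]. What we add is the direct deduction in Proposition 3.4 and the majority argument. No result of these papers is assumed.

One correction is necessary. The lower bound printed in [3, Theorem 4.5(a)] contains the entry $r+1-\frac{n-u}{1-\varrho}$, whereas the proof given there delivers its integer part. We prove the theorem with the integer part and show in Sect. 4 that it is false without it. The other parts of the theorem and its asymptotic corollary are unaffected.

### 1.3 Notation

Throughout, $g\ge2$ and $r<n$. The data set $D$ consists of $n$ points of $\mathbb R^d$ in *general position*, i.e., any $d+1$ of them are affinely independent. Points are identified with their indices. The symbol $\preceq$ denotes the Löwner ordering.

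A finite set $C$ has the mean $m(C)$ and the SSP matrix $W(C)=\sum_{x\in C}(x-m(C))(x-m(C))^{\mathrm T}$. Both are zero if $C=\emptyset$. Steiner's formula reads
$$\sum_{x\in C}(x-a)(x-a)^{\mathrm T}=W(C)+\#C\,(m(C)-a)(m(C)-a)^{\mathrm T},\qquad a\in\mathbb R^d.$$
It shows that $W(C')\preceq W(C)$ if $C'\subseteq C$. In particular,
$$W(C)\succeq W(\{x,y\})=\tfrac12(y-x)(y-x)^{\mathrm T},\qquad x,y\in C. \tag{2}$$

For a family $\mathcal C=(C_j)$ of disjoint sets, $W(\mathcal C)=\sum_jW(C_j)$ is the *pooled* SSP matrix, and $R\cap\mathcal C=(R\cap C_j)_j$. The parts of a partition may be empty.

## 2 The criterion and the pooled determinant

A *clustering* of a data set is a family $\mathcal C=(C_1,\dots,C_g)$ of disjoint subsets whose sizes $n_j$ add up to $r$. The points in these sets are *retained*, and the others are *discarded*. The entropy $H(\mathcal C)=-\sum_j\frac{n_j}r\ln\frac{n_j}r$ lies in $[0,\ln g]$ and is positive if two clusters are nonempty. The criterion is
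$$\mathrm{TDC}(\mathcal C)=rH(\mathcal C)+\frac12\inf_{V_1,\dots,V_g}\ \sum_{j=1}^g\big(n_j\ln\det V_j+\operatorname{tr}V_j^{-1}W(C_j)\big),$$
where the infimum extends over all positive-definite matrices that satisfy (1). We do not need to know that it is attained.

A clustering is *optimal* if it minimizes the TDC, and its means $m(C_j)$ are the estimates. Ties may be broken in any way. It is convenient to minimize instead the increasing transform
$$\Phi(\mathcal C)=(r/e)^d\exp\big(\tfrac2r\,\mathrm{TDC}(\mathcal C)\big).$$

### 2.1 Lemma

*If $W(\mathcal C)$ is positive definite, then*
$$c^d\,e^{2H(\mathcal C)}\det W(\mathcal C)\ \le\ \Phi(\mathcal C)\ \le\ e^{2H(\mathcal C)}\det W(\mathcal C).$$

**Proof.** Write $W=W(\mathcal C)$. The choice $V_1=\dots=V_g=W/r$ gives the sum in the TDC the value $r(\ln\det(W/r)+d)$. This is the upper bound.

For the lower bound, let $V$ be one of the $V_j$ with least determinant. By (1), $V_j^{-1}\succeq cV^{-1}$ for all $j$. Hence the sum is at least
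$$r\big(\ln\det V+\operatorname{tr}V^{-1}(cW/r)\big)\ \ge\ r\big(\ln\det(cW/r)+d\big).$$
The last step is the inequality $\lambda\ge1+\ln\lambda$, summed over the eigenvalues of $V^{-1}(cW/r)$. □

## 3 Breakdown of the means on separated data

### 3.1 Breakdown values

A *$k$-modification* of $D$ is a data set in general position obtained by replacing at most $k$ points of $D$. Its other points are called *original*. The *individual* breakdown point $\beta_{\rm mean}(D)$ is $k/n$, where $k$ is the least number for which the estimated means are unbounded over all $k$-modifications. The *restricted* breakdown point of a class $\mathcal L$ of data sets is $\beta_{\rm mean}(\mathcal L)=\min_{D\in\mathcal L}\beta_{\rm mean}(D)$.

Fix an integer $u$, $1\le u\le n/g$, and a real number $\varrho$, $0<\varrho<1$. Put
$$q=\max\Big\{2r-n,\ (g-1)gd+1,\ \Big\lceil\frac{n-u}{1-\varrho}\Big\rceil\Big\},\qquad \kappa_\varrho=\begin{cases}\varrho(1-\varrho),&g=2,\\ \varrho/2,&g\ge3.\end{cases}$$

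Let $\varepsilon>0$ be the least eigenvalue that occurs among the SSP matrices of the $(d+1)$-element subsets of $D$. If at most $(g-1)g$ disjoint sets contain altogether at least $q$ points of $D$, then one of them contains $d+1$ such points. Therefore,
$$\text{the pooled SSP matrix of such a family is }\succeq\varepsilon I_d. \tag{3}$$
Since $g\le(g-1)g$, this applies in particular to clusterings that retain at least $q$ points of $D$.

Let $\mathcal P=(P_1,\dots,P_g)$ be a partition of $D$ in sets of size at least $u$. Let $\mathcal T=(T_1,\dots,T_{g-1})$ be a partition of a set $T\subseteq D$ of size $t\ge q$. Write $m_{kj}=m(T_k\cap P_j)$ and
$$A=\sum_{k,j}W(T_k\cap P_j),\qquad \Delta=\min\,(m_{kj}-m_{k\ell})^{\mathrm T}A^{-1}(m_{kj}-m_{k\ell}).$$
The minimum is taken over all $k$ and $j\neq\ell$ such that $T_k$ meets both $P_j$ and $P_\ell$. The matrix $A$ is invertible by (3), and the next proof shows that such triples exist.

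The following lemma measures the cost of putting $g$ groups into $g-1$ clusters.

### 3.2 Lemma

*In this situation,* $\ \det W(\mathcal T)\ge(1+\kappa_\varrho\,t\,\Delta)\det A$.

**Proof.** Put $a_{kj}=\#(T_k\cap P_j)$ and $a_k=\#T_k$, and omit empty sets from all sums. Steiner's formula, together with the expression of a weighted variance by pairwise differences, gives $W(\mathcal T)=A+B$ with
$$B=\sum_k\sum_{j<\ell}\frac{a_{kj}a_{k\ell}}{a_k}(m_{kj}-m_{k\ell})(m_{kj}-m_{k\ell})^{\mathrm T}.$$
The eigenvalues $\lambda_i$ of $A^{-1}B$ are nonnegative, so
$$\det W(\mathcal T)=\det A\,\prod_i(1+\lambda_i)\ge(1+\operatorname{tr}A^{-1}B)\det A.$$

At most one $P_j$ holds more than half of the points of a given $T_k$, and there are only $g-1$ sets $T_k$. We may thus fix an index $j$ with $a_{kj}\le a_k/2$ for all $k$. Since at most $n-u\le(1-\varrho)t$ points lie outside $P_j$, we have $\sum_ka_{kj}\ge\varrho t$. In particular, some $T_k$ meets $P_j$, and it must then meet another $P_\ell$, too.

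Keeping in $B$ only the pairs that contain $j$, we obtain
$$\operatorname{tr}A^{-1}B\ \ge\ \Delta\sum_ka_{kj}\Big(1-\frac{a_{kj}}{a_k}\Big).$$
The sum is at least $\varrho t/2$. If $g=2$, it equals $tp(1-p)$ with $p=a_{1j}/t\in[\varrho,\frac12]$, and so it is at least $\varrho(1-\varrho)t$. □

### 3.3 The separation property

The class $\mathcal L_{u,\varrho,c}$ consists of all data sets $D$ in general position that have a partition $\mathcal P$ in $g$ sets of size at least $u$ with the following property. Whenever $T\subseteq R\subseteq D$, $\ q\le t=\#T<r=\#R$, and $\mathcal T$ is a partition of $T$ in $g-1$ sets,
$$(1+\kappa_\varrho\,t\,\Delta)\det A\ \ge\ g^2c^{-2d}\det W(R\cap\mathcal P). \tag{4}$$
This is Condition (15) of [3], multiplied by $\det A$.

The class is not empty. Split any data set in general position into $g$ sets $P_j$ of size at least $u$, and translate $P_j$ by $sjv$ for some $v\ne0$. This leaves $A$ and $W(R\cap\mathcal P)$ unchanged, while $\Delta\to\infty$ as $s\to\infty$. General position fails for only finitely many $s$.

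The next proposition is the core of the proof.

### 3.4 Proposition

*Let $D\in\mathcal L_{u,\varrho,c}$, let $q\le r$, and let $M$ be an $(r-q)$-modification of $D$. Then every replacement $y$ retained by an optimal clustering of $M$ shares its cluster with an original point $x$, and*
$$\|y-x\|^2\le K^2:=2g^2c^{-d}\varepsilon^{1-d}\det W(\mathcal P).$$

**Proof.** Let $\mathcal C$ be optimal and let $T$ be the set of original points that it retains. We have $\#T\ge q$. Since $M$ contains at least $n-r+q\ge r$ original points, we can extend $T$ to a set $R$ of $r$ original points. Then $R\cap\mathcal P$ is a clustering of $M$, so $\Phi(\mathcal C)\le\Phi(R\cap\mathcal P)$. By (3), both pooled SSP matrices are $\succeq\varepsilon I_d$. Lemma 2.1 and $H(R\cap\mathcal P)\le\ln g$ yield
$$e^{2H(\mathcal C)}\det W(\mathcal C)\ \le\ g^2c^{-d}\det W(R\cap\mathcal P). \tag{5}$$

Say $y\in C_g$, and suppose that $C_g$ contains no original point. Then $\mathcal T=(T\cap C_1,\dots,T\cap C_{g-1})$ is a partition of $T$, and $\#T<r$. Lemma 3.2 and (4) give
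$$\det W(\mathcal C)\ \ge\ \det W(\mathcal T)\ \ge\ g^2c^{-d}\det W(R\cap\mathcal P).$$
But $\mathcal C$ has two nonempty clusters, so $H(\mathcal C)>0$. This contradicts (5).

Hence $C_g$ contains an original point $x$. By (2), the largest eigenvalue of $W(\mathcal C)$ is at least $\frac12\|y-x\|^2$, and the others are at least $\varepsilon$. Using (5) again, we find
$$\tfrac12\,\varepsilon^{d-1}\|y-x\|^2\le\det W(\mathcal C)\le g^2c^{-d}\det W(\mathcal P).\qquad\square$$

We can now prove the theorem of Gallegos and Ritter.

### 3.5 Theorem (TDC: restricted breakdown point of the sample means)

*Let $g\ge2$ and $r<n$.*

*(a) If $r\ge(g-1)gd+2$ and $n-(1-\varrho)(r-1)\le u\le n/g$, then*
$$\beta_{\rm mean}(\mathcal L_{u,\varrho,c})\ \ge\ \frac{r-q+1}{n}=\frac1n\min\Big\{n-r+1,\ r-(g-1)gd,\ \Big\lfloor r+1-\frac{n-u}{1-\varrho}\Big\rfloor\Big\}.$$

*(b) Every data set $D$ in general position satisfies $\beta_{\rm mean}(D)\le(n-r+1)/n$.*

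*(c) If $2r-n\ge(g-1)gd+1$, if $u$ is an integer with $2(n-r)<u\le n/g$, and if $\varrho=\frac{u-2(n-r)}{2r-n}$, then*
$$\beta_{\rm mean}(\mathcal L_{u,\varrho,c})=\frac{n-r+1}{n}.$$

*(d) Under the assumptions of (a), let at most $r-q$ points of $D\in\mathcal L_{u,\varrho,c}$ be replaced. Then every optimal clustering discards all replacements at a distance greater than $K$ from $D$.*

**Proof.** Put $b=\max_{x\in D}\|x\|$.

(a), (d) The assumptions of (a) say that $q\le r-1$, so Proposition 3.4 applies and gives (d). With at most $r-q$ replacements, all retained points therefore have norm at most $b+K$. So do all estimated means, which proves (a).

(b) Replace $n-r+1$ points with points whose first coordinates exceed $s>0$. General position is preserved if we choose them one at a time, avoiding finitely many hyperplanes. Only $r-1$ original points remain, so some cluster contains a replacement. The first coordinate of its mean is at least $s/r-b$, and $s$ is arbitrary.

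(c) Here $0<\varrho<1$ and $\frac{n-u}{1-\varrho}=2r-n$, so that $q=2r-n\le r-1$. The claim follows from (a) and (b). □

The proof used (4) only with $c^{-d}$ in place of $c^{-2d}$. The theorem thus holds under this weaker separation property as well. The asymptotic statement [3, Corollary 4.6] is also recovered.

### 3.6 Corollary

*Let $g\ge2$ and $0<\eta<\delta<1/g$. Put $r=\lceil n(1-\frac1{2g}+\frac\delta2)\rceil$, $u=\lceil n(\frac1g-\eta)\rceil$, and $\varrho=\frac{\delta-\eta}{1-1/g+\delta}$. Then $\beta_{\rm mean}(\mathcal L_{u,\varrho,c})\to\frac12(\frac1g-\delta)$ as $n\to\infty$.*

**Proof.** We have $\frac{n-u}{1-\varrho}\le n(1-\frac1g+\delta)\le2r-n$. For large $n$, it follows that $q=2r-n<r$, and also $u\le n/g$. Parts (a) and (b) of the theorem then give the value $(n-r+1)/n$. □

## 4 An example

We finally show that the integer part in Theorem 3.5(a) cannot be dropped. Let $d=1$, $g=2$, $c=1$, $n=8$, $r=6$, $u=4$, and $\varrho=1/10$. The assumptions of (a) hold, and $q=\lceil40/9\rceil=5$. Let $D$ be the union of
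$$P_1=\{0,1,2,3\}\qquad\text{and}\qquad P_2=\{100,101,102,103\}.$$
Any five points of $D$ meet both sets, and the two submeans differ by at least $97$. The left side of (4) is thus at least $0.09\cdot5\cdot97^2$, and the right side is at most $4W(\mathcal P)=40$. Hence $D\in\mathcal L_{u,\varrho,c}$.

Replace $101$ and $102$ with $y$ and $y+1$, where $y>103$. Since $c=1$, Lemma 2.1 gives $\Phi=e^{2H}W$. The clustering $(P_1,\{y,y+1\})$ has $W=5.5$ and so $\Phi\le22$.

A clustering that discards both replacements must retain the six original points, and there are two cases.

- Its clusters are $P_1$ and $\{100,103\}$. Then it has the same entropy as $(P_1,\{y,y+1\})$, but $W=9.5$.
- One of its clusters meets both $P_1$ and $P_2$. Then $\Phi\ge W\ge97^2/2$ by (2).

In neither case is it optimal. Every optimal clustering therefore retains a replacement and has a mean of at least $y/6$. Two replacements cause breakdown, and $\beta_{\rm mean}(D)=2/8$ is exactly the bound of Theorem 3.5(a). The unrounded formula would assert
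$$\beta_{\rm mean}(D)\ge\tfrac18\min\{3,\,4,\,\tfrac{23}9\}>\tfrac28.$$
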